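# A Square-Root Law for Generalized Nyström Approximation of Randomly Oriented Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing based on principal component analysis (PCA) can be accelerated by computing singular vectors on a block that holds a fraction $p$ of the features and a fraction $q$ of the samples, and then extending them by the generalized Nyström formula. We ask what share of the variance of the top $k$ principal components survives. For arbitrary matrices, the worst-case expected share is exactly $pq$. For matrices with independent Haar-distributed left and right singular vectors, fixed $k$, and proportionally growing dimensions, we determine the worst case over *all spectra* exactly. It is at least $\sqrt{pq}$, and it equals $\sqrt{pq/((1-p)(1-q))}$ for square matrices with $p,q\le 1/4$. We prove a matching lower bound in the same model: no rule that uses the block to choose $k$ combinations of the sampled columns has a better guarantee, even when followed by a fixed number of subspace iterations. When the top $k$ singular values are comparable, we also find the exact constant for the unnormalized Nyström matrix projection.**

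***Keywords*—generalized Nyström approximation; hashing; lower bounds; random matrices; uniform sampling**

## I. Introduction

Many hashing methods project the data onto $k$ directions of large variance and keep one bit per direction [2], [3]. Yun, Kim and Choi [1] obtain these directions from a uniformly sampled block of the data matrix, using the generalized Nyström method. They prove an additive error bound. They also report that 30% of the features and 5% of the samples give retrieval accuracy comparable to that of full PCA.

Their experiment suggests a question that additive bounds do not answer. In high dimension, the top $k$ components may carry only a small part of the total energy, so an error measured against the whole matrix can exceed everything that PCA captures. What *fraction* of the PCA variance do given sampling *percentages* guarantee? Could a better use of the same block guarantee more?

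For arbitrary matrices the Nyström guarantee is $pq$, because the sample can miss a single large entry. To remove this obstruction, we give the singular vectors a uniformly random orientation and leave the singular values to an adversary. We assume no spectral gap, decay rate or noise distribution. The number of bits is fixed, and the dimensions grow proportionally.

In this model we make two contributions.

1. We find an explicit constant $\rho\ge\sqrt{pq}$, depending on $p$, $q$ and the aspect ratio, such that the Nyström subspace asymptotically retains a fraction $\rho$ of the PCA variance for every spectrum (Theorem 1). When the top $k$ singular values are comparable, the same holds for each direction, and we obtain the sharp constant for the error measure of [1].
2. We show that $\rho$ is optimal among all rules that choose $k$ combinations of the sampled columns from the block (Theorem 2).

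At the shape and sampling rates of the largest experiment in [1], $\rho\approx0.53$, whereas $pq=0.015$.

## II. Generalized Nyström Approximation

### A. Notation

The columns of $X\in\mathbb R^{m\times n}$ are the data points, and $N=\min(m,n)$. The squared singular values are $\lambda_1\ge\lambda_2\ge\cdots$, with singular vectors $u_i,v_i$. The best rank-$k$ approximation is $X_k$. We write $K=XX^\top$ and $G=X^\top X$.

Unmarked norms are Euclidean or spectral. "W.h.p." means with probability tending to one. Limits of random quantities are in probability.

### B. Generalized Nyström Method

Let $S_R\in\{0,1\}^{r\times m}$ and $S_C\in\{0,1\}^{n\times c}$ select $r$ rows and $c$ columns, independently and uniformly without replacement. The method of [1] forms

$$C=\sqrt{n/c}\,XS_C,\qquad W=\sqrt{m/r}\,S_RC,\qquad \widetilde U=CV_{W,k}\Sigma_{W,k}^+,$$

where $V_{W,k}$ and $\Sigma_{W,k}$ come from the rank-$k$ SVD of $W$.

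Put $P_1=S_R^\top S_R$ and $P_2=S_CS_C^\top$. Let $(s_j,a_j,b_j)$ be the singular values, left vectors and right vectors of $P_1XP_2$, with ties broken arbitrarily. The columns of $\widetilde U$ are

$$\tilde u_j=\sqrt{r/m}\;Xb_j/s_j, \tag{1}$$

with $\tilde u_j=0$ if $s_j=0$. We write $\Pi$ for the orthogonal projector onto their span. The *matrix projection* of [1] is $\widetilde U\widetilde U^\top X$. It differs from $\Pi X$ because $\widetilde U$ need not be orthonormal.

### C. Previous Error Bound Analysis

The bounds in [1], [4], [5] are additive, as are the recent eigenvector bounds for bounded-entry matrices in [6]. Epperly and Webber [7] give sharp worst-case errors for the randomized SVD and generalized Nyström approximation with Haar sketches. Their approximations keep the full rank of the sketch, and their errors are multiples of the tail $\|X-X_k\|_F^2$. They do not give the variance of the $k$ directions selected by $W$.

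The closest work is by Yang, Liu, Dobriban and Woodruff [8]. They compute the limiting eigenvalues and overlaps of PCA after one-sided sketching, in a signal-plus-independent-noise model. Their detection threshold already scales as the inverse square root of the sampling rate. We sample on both sides, include the Nyström extension, and find the exact worst case over all spectra.

We build on known random matrix ideas: the spike transition of [9], [10], the description of outliers by subordination [11], and formulas for the out-of-sample variance of sample eigenvectors [12]. The two tools in Section V-A adapt standard methods. The new steps are the analysis of the Nyström directions, including those at the spectral edge, the optimization over spectra, and the matching lower bound.

## III. Hashing with Generalized Nyström

### A. PCA-based Hashing

PCA-based hashing maximizes $\|U^\top X\|_F^2$ over orthonormal $U\in\mathbb R^{m\times k}$. The optimum is $\|X_k\|_F^2$, and the subsequent rotation of [2] preserves the total projected variance. We therefore study the ratio $\|\Pi X\|_F^2/\|X_k\|_F^2$. Without any assumption on $X$, its worst case is elementary.

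**Proposition 1.** *Every $X$ satisfies $\mathbb E\|\Pi X\|_F^2\ge\frac{rc}{mn}\|X_k\|_F^2$. Equality holds if $X$ has exactly $k$ nonzero entries, in distinct rows and columns.*

*Proof:* By (1), $\|\Pi X\|_F^2\ge\sum_{j\le k,\,s_j>0}\|Xb_j\|^2\ge\|(P_1XP_2)_k\|_F^2$. Test the last quantity on the top right singular vectors of $XP_2$. Its mean over $P_1$ is then at least $\frac rm\|(XP_2)_k\|_F^2$. Testing on $u_1,\dots,u_k$ and averaging over $P_2$ gives the factor $c/n$. In the example, an entry is captured exactly when its row and column are both sampled. ■

### B. Randomly Oriented Data

**Model.** We take $X=O_1DO_2^\top$, where $D\ne0$ is an arbitrary deterministic $m\times n$ diagonal matrix, and $O_1,O_2$ are independent Haar orthogonal matrices. We fix $k$ and let $m,n\to\infty$ with

$$m/n\to\phi\in(0,\infty),\qquad r/m\to p\in(0,1],\qquad c/n\to q\in(0,1],\qquad pq<1 .$$

The model covers any fixed matrix after random rotations on both sides. By conditioning on the spectrum, it also covers centered Gaussian samples whose covariance has arbitrary eigenvalues and a uniformly random eigenbasis.

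Put $\mu=\lim N/m$ and $\nu=\lim N/n$, so that $\mu,\nu\le1$ and $\nu/\mu=\phi$. For $t\ge0$ define

$$f_p(t)=\frac{(1-p)t}{(1+t)(p+t)},\qquad g(t)=1-f_p(\mu t)-f_q(\nu t),\qquad h(t)=p+\frac{p^2(1-p)}{(p+\mu t)^2}.$$

Our two constants are

$$\rho=\min_{t\in\mathcal T}g(t),\qquad \tilde\rho=\inf_{t\in\mathcal T}h(t)\big(2-h(t)\big)g(t),\qquad\text{where } \mathcal T=\Big\{t\ge0:\ g(t)\ge\frac t{1+t}\Big\}. \tag{2}$$

We have $g(0)=g(\infty)=1$, and all small $t>0$ lie in $\mathcal T$ with $g(t)<1$. Hence the minimum is attained at a positive $t$, and $0<\rho<1$.

**Proposition 2.** *We always have $\rho\ge\sqrt{pq}$. If $\phi=1$ and $p,q\le1/4$, then $\rho=\sqrt{pq/((1-p)(1-q))}$.*

*Proof:* Suppose $t\in\mathcal T$ and $y=g(t)<\sqrt{pq}$. The function $\chi(x)=x(1-x)/(p+x)$ is concave on $[0,1]$. With $x=\mu t/(1+\mu t)\le y$, we have

$$f_p(\mu t)=\frac{(1-p)x(1-x)}{p+(1-p)x}\le\chi(x),\qquad f_p(\mu t)\le f_p(\sqrt p)=\chi(\sqrt p).$$

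Since $x\le y\le\sqrt p$, concavity gives $f_p(\mu t)\le\chi(y)$. The same argument applies to $q$, so

$$1-y\le(1-y)\Big(\frac y{p+y}+\frac y{q+y}\Big).$$

The last factor is less than one when $y^2<pq$, a contradiction.

For $\phi=1$, the condition defining $\mathcal T$ simplifies to $(1-p)(1-q)t^2\le pq(1+t)^2$. If $p,q\le1/4$, this is an interval contained in $[0,\min(\sqrt p,\sqrt q)]$, where $g$ decreases. The minimum is at its right endpoint, where $g(t)=t/(1+t)$. ■

## IV. Numerical Values

The table evaluates (2); it is not an experiment. The first row has the shape ($12{,}800\times10^6$) and sampling rates of the largest experiment in [1]. We do not claim that this dataset follows the model.

| $p$ | $q$ | $\phi$ | $pq$ | $\rho$ | $\tilde\rho$ |
|---|---|---|---|---|---|
| 0.30 | 0.05 | 0.0128 | 0.015 | 0.53 | 0.29 |
| 1 | 0.05 | 0.0128 | 0.05 | 0.68 | 0.68 |
| 0.30 | 0.05 | 1 | 0.015 | 0.15 | 0.12 |
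| 0.25 | 0.25 | 1 | 1/16 | 1/3 | 5/27 |

## V. Variance Bound for Generalized Nyström with Uniform Sampling

After rotating coordinates, we may take $X$ deterministic with $\lambda_1=1$. Then $P_1,P_2$ are independent uniformly random projectors of ranks $r,c$. Set

$$H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad P=P_1\oplus P_2,\qquad R(z)=(z-PHP)^{-1}P .$$

Let $\mathcal S$ be the range of $P$, and let $E_1,E_2$ project onto the two coordinate blocks. Write $\tau_1(A)=\operatorname{tr}(E_1A)/m$ and $\tau_2(A)=\operatorname{tr}(E_2A)/n$.

### A. Concentration Bounds

We use concentration on the orthogonal groups [16]: a function on $SO(m)\times SO(n)$ that is $O(1)$-Lipschitz in the Frobenius norm has variance $O(1/N)$. The first lemma follows the invariance method of [13].

**Lemma 1.** *Fix $z$ satisfying one of the following.*

*(i) $\operatorname{Im}z>0$. In this case put $\bar R=\mathbb ER(z)$.*

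*(ii) $z>0$, and for some fixed $\eta>0$ the following event $\mathcal A$ holds w.h.p.: $PHP$ has no eigenvalue within $\eta$ of $z$, and at most $k$ eigenvalues above $z$. In this case put $\bar R=\mathbb E[R(z)1_{\mathcal A}]$.*

*Define*

$$\omega_1=z+\frac{1-p}{\tau_1(\bar R)},\qquad \omega_2=z+\frac{1-q}{\tau_2(\bar R)},\qquad\Omega=\omega_1E_1+\omega_2E_2 .$$

*The $\omega_i$ are bounded, with $\operatorname{Im}\omega_i\ge\operatorname{Im}z$ in (i) and $\omega_i\ge z$ in (ii). Moreover $\|\bar R-(\Omega-H)^{-1}\|\to0$. For deterministic unit vectors $y,y'$, both $y^\top(R-\bar R)y'$ and $\tau_i(R-\bar R)$ tend to zero.*

*Proof:* In case (i), $R$ is a Lipschitz function of the rotations, which gives the last assertion. Also $-\operatorname{Im}\tau_1(R)\ge(r/m)\operatorname{Im}z/(|z|+1)^2$, and similarly for $\tau_2$. This gives the bounds on $\omega_i$.

Put $A=z-H$ and $\Delta=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$ for $i,j\le m$. The law of $P$ is invariant under conjugation by $\exp(s\Delta)$. Differentiating at $s=0$ gives

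$$\mathbb E\big[(I-RA)\Delta R-R\Delta(I-AR)\big]=0 .$$

Multiply on the left by $\mathbf e_j\mathbf e_i^\top/m$ and sum over $i,j$. We obtain, in spectral norm,

$$\mathbb E\big[\tau_1(I-RA)E_1R-\tau_1(R)E_1(I-AR)\big]=O(1/m).$$

Since $R=PR$ and $RAP=P$, we have $\tau_1(RA)=r/m$. Concentration of $\tau_1(R)$ now yields $E_1(\Omega-H)\bar R=E_1+o(1)$. The second block is identical, so $(\Omega-H)\bar R=I+o(1)$. The claim follows because $\bar R$ is bounded.

In case (ii), $\tau_1(\bar R)\ge p/(z+1)-o(1)$, and likewise for $\tau_2$ with $q$. On $\mathcal A$ we have $\|R(z+\mathrm i\eta')-R(z)\|\le\eta'/\eta^2$. Apply (i) at $z+\mathrm i\eta'$ and then let $\eta'\to0$. ■

The second lemma uses Gordon's comparison theorem [14]. Let $F,F'$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EF_{x,y}F_{x',y'}\ge\mathbb EF'_{x,y}F'_{x',y'}$, with equality whenever $x=x'$. Then

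$$\Pr(\min_x\max_yF\ge\delta)\ge\Pr(\min_x\max_yF'\ge\delta).$$

**Lemma 2.** *Let $A\succ0$ be deterministic, with $\|A\|$ and $\|A^{-1}\|$ bounded. Uniformly over $x=(a,b)\in\mathcal S$ with $\|a\|=\|b\|=1$,*

$$x^\top Ax\ge\Psi(A)-o_P(1),\qquad \Psi(A)=\frac{1-p}{\tau_1(A^{-1})}+\frac{1-q}{\tau_2(A^{-1})}.$$

*Proof:* Write $\mathcal S=\ker\Gamma_1\oplus\ker\Gamma_2$, with standard Gaussian matrices having $m-r$ and $n-c$ rows. A block with no rows is omitted below. Fix $\epsilon>0$, and let $\mathcal B$ be the set of all pairs of unit vectors with $x^\top Ax\le\Psi(A)-\epsilon$. For $x\in\mathcal B$ and $\|y_1\|,\|y_2\|\le1$, put

$$F=\frac{y_1^\top\Gamma_1a+\gamma_1\|y_1\|}{\sqrt m}+\frac{y_2^\top\Gamma_2b+\gamma_2\|y_2\|}{\sqrt n},$$

$$F'=\frac{\xi_1^\top y_1-\|y_1\|\zeta_1^\top a}{\sqrt m}+\frac{\xi_2^\top y_2-\|y_2\|\zeta_2^\top b}{\sqrt n},$$

where $\gamma_i,\xi_i,\zeta_i$ are independent standard Gaussian scalars and vectors. The first block contributes $(1-a^\top a')(\|y_1\|\|y_1'\|-y_1^\top y_1')/m$ to the covariance difference. The second is analogous, so Gordon's theorem applies.

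If $\max_yF'<\delta$ at $x$, then $\zeta_1^\top a/\sqrt m\ge\sqrt{1-p}-\delta-o_P(1)$, and similarly for $b$. Take

$$w=\Big(\frac{\sqrt{1-p}\,\zeta_1}{\tau_1(A^{-1})\sqrt m},\ \frac{\sqrt{1-q}\,\zeta_2}{\tau_2(A^{-1})\sqrt n}\Big).$$

Then $w^\top A^{-1}w=\Psi(A)+o_P(1)$, and hence

$$x^\top Ax\ge2x^\top w-w^\top A^{-1}w\ge\Psi(A)-O(\delta)-o_P(1).$$

For small $\delta$ this contradicts $x\in\mathcal B$. Thus $\min_x\max_yF\ge\delta$ w.h.p. On $\mathcal S$, however, $\max_yF=o_P(1)$. So $\mathcal B$ misses $\mathcal S$ w.h.p. ■

### B. Reduction to a Limiting Spectrum

It suffices to prove our bounds along some further subsequence of every subsequence. We may therefore assume that $\lambda_j\to\ell_j$ for $j\le k$, and that $N^{-1}\sum_{i\le N}\delta_{\lambda_i}$ converges to a probability measure $\pi$ on $[0,\ell_k]$. Each $s_j$ concentrates, so we may also assume that $s_j$ converges to a constant for $j\le k$.

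Define

$$t(\theta)=\int\frac{\lambda\,d\pi(\lambda)}{\theta-\lambda},\qquad\alpha=\frac{p+\mu t}{1+\mu t},\qquad\beta=\frac{q+\nu t}{1+\nu t},\qquad Z(\theta)=\theta\alpha\beta,$$

and put $e=f_p(\mu t)$ and $d=f_q(\nu t)$. Functions of $t$ are extended continuously to $t=\infty$.

With $\theta=\omega_1\omega_2$, we have

$$(\Omega-H)^{-1}=\begin{pmatrix}\omega_2(\theta-K)^{-1}&X(\theta-G)^{-1}\\(\theta-G)^{-1}X^\top&\omega_1(\theta-G)^{-1}\end{pmatrix}. \tag{3}$$

The limiting traces $\tau_1,\tau_2$ of this matrix are $(1+\mu t)/\omega_1$ and $(1+\nu t)/\omega_2$. Thus the limit points of the $\omega_i$ in Lemma 1 satisfy

$$(\omega_1-z)(1+\mu t)=(1-p)\omega_1,\qquad(\omega_2-z)(1+\nu t)=(1-q)\omega_2 . \tag{4}$$

When $\alpha,\beta$ are finite, this says $z=\omega_1\alpha=\omega_2\beta$, so that $z^2=Z(\theta)$.

### C. Main Theorem

**Theorem 1.** *In the model of Section III-B, fix $\epsilon>0$ and any sequence of spectra.*

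*(a) W.h.p., $\|\Pi X\|_F^2\ge(\rho-\epsilon)\|X_k\|_F^2$.*

*(b) Suppose also that $\lambda_k/\lambda_1$ is bounded away from zero. Then the off-diagonal entries of $\widetilde U^\top\widetilde U$ and $\widetilde U^\top K\widetilde U/\lambda_1$ tend to zero. W.h.p., every $j\le k$ satisfies*

$$p-\epsilon\le\|\tilde u_j\|^2\le1+\epsilon,\qquad\|X^\top\tilde u_j\|^2\ge(\rho-\epsilon)\lambda_j\|\tilde u_j\|^2,$$

*and*

$$\|X-\widetilde U\widetilde U^\top X\|_F^2\le\|X-X_k\|_F^2+(1-\tilde\rho+\epsilon)\|X_k\|_F^2 . \tag{5}$$

The proof has three parts. We locate the singular values of the block, show that separated singular values give uncorrelated directions, and compute the variance of each direction. We consider only indices $j\le k$ with $\ell_j>0$. For these, put $X^{(j)}=X-X_{j-1}$ and define $z_j>0$ by

$$z_j^2=\inf_{\theta>\ell_j}Z(\theta)\in[pq\,\ell_j,\ \ell_j].$$

#### 1) Singular Values of the Block

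**Lemma 3.** *We have $\|P_1X^{(j)}P_2\|\le z_j+o_P(1)$ and $s_j\to z_j$. If $z_j^2<\ell_j$, there is a constant $c_0$ such that, for every small fixed $\delta>0$, the matrix $PHP$ has at most $c_0\delta N$ eigenvalues in $[z_j-\delta,\infty)$ w.h.p.*

*Proof:* For $\theta>\ell_j$, let $z=\sqrt{Z(\theta)}$, $\omega_1=z/\alpha$ and $\omega_2=z/\beta$. Let $A_\theta$ be the matrix $\Omega-H$ formed with $X^{(j)}$ in place of $X$. It is positive definite for large $N$, since $\omega_1\omega_2=\theta>\ell_j$. By (3), for unit $a,b$,

$$\Psi(A_\theta)\to\omega_1+\omega_2-2\sqrt{Z(\theta)},\qquad x^\top A_\theta x=\omega_1+\omega_2-2a^\top X^{(j)}b . \tag{6}$$

Lemma 2 gives the norm bound. Weyl's inequality then gives $\lim s_j\le z_j$.

Next take any $z>\lim s_j$ different from the limits of $s_1,\dots,s_{j-1}$, and apply Lemma 1(ii). Compress $R(z)$ to the span of $(u_i,0),(0,v_i)$ for $i\le j$. This compression has at most $j-1$ negative eigenvalues. Up to $o_P(1)$, it is the direct sum of the inverses of the $j$ matrices

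$$\begin{pmatrix}\omega_1&-\sqrt{\lambda_i}\\-\sqrt{\lambda_i}&\omega_2\end{pmatrix}.$$

These matrices have positive trace, bounded norm and bounded inverse. One of them must therefore be positive definite, so every limit point of $\theta=\omega_1\omega_2$ exceeds $\ell_j$. By (4), $z^2=Z(\theta)\ge z_j^2$. Hence $\lim s_j=z_j$.

Finally, suppose $z_j^2<\ell_j$ and take $z=z_j+\delta$ in this argument. For small $\delta$, the product $\alpha\beta\le z^2/\ell_j$ stays away from one. So $t$, and with it both $\tau_i(\bar R)$, is bounded independently of $\delta$. Each eigenvalue in $[z_j-\delta,z)$ contributes at least $1/(2\delta)$ to $\operatorname{tr}R(z)$. Smaller eigenvalues contribute nonnegatively, and those above $z$ contribute $O(1)$ in total. The count follows. ■

#### 2) Cross Terms

Group the indices into *clusters* with equal $z_j$. Fix a cluster and let $j$ be its first index. Let $x=(a,b)$ be a combination of the pairs $(a_i,b_i)$ in this cluster, with coefficient vector of norm one. All estimates below are uniform in this choice.

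**Lemma 4.** *For $i<j$, the quantities $a^\top u_i$, $b^\top v_i$, $b^\top Gb_i$ and $b^\top G^2b_i$ tend to zero. In particular, $a^\top X^{(j)}b\to z_j$.*

*Proof:* Choose a unit vector $b'=y_0b+\sum_{i<j}y_ib_i$ orthogonal to $v_1,\dots,v_{j-1}$. Then $Xb'=X^{(j)}b'$, so Lemma 3 gives

$$y_0^2z_j^2+\sum_{i<j}y_i^2z_i^2\le z_j^2+o_P(1).$$

Since $z_i>z_j$, we get $b=\pm b'+o_P(1)$. The same argument applies to $a$. This proves the first two limits, and the final assertion follows from $a^\top Xb\to z_j$.

If $z_j^2=\ell_j$, then $b$ asymptotically attains the norm of $X^{(j)}$. Hence $Gb=\ell_jb+o_P(1)$, and the remaining limits follow from $b\perp b_i$.

Now suppose $z_j^2<\ell_j$. Let $\mathcal L$ be the span of $(u_i,0),(0,v_i)$ for $i<j$, with projector $P_{\mathcal L}$. Let $P'$ project onto $\mathcal S'=\mathcal S\cap\mathcal L^\perp$, and put $H'=P'HP'$. We have the orthogonal decomposition $\mathcal S=\mathcal S'\oplus P\mathcal L$. The compression of $P$ to $\mathcal L$ tends to a diagonal matrix with entries $p$ and $q$. Since $P_{\mathcal L}x\to0$, it follows that $x=P'x+o_P(1)$.

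Lemma 3 gives $\|H'\|\le z_j+o_P(1)$, while $x^\top H'x/\|x\|^2\to z_j$. Let $Q$ be the spectral projector of $H'$ for $[z_j-\delta,\infty)$. Then $x=Qx+o_P(1)$. By interlacing and Lemma 3, $\operatorname{rank}Q\le c_0\delta N$ w.h.p.

For $i<j$, write $x_i=(a_i,b_i)=P'x_i+Pl$, where $l\in\mathcal L$ is bounded w.h.p. Put $w=(I-P_{\mathcal L})Pl$. Apply $P'$ to the equation $PHx_i=s_ix_i$. Because $H\mathcal L\subseteq\mathcal L$, we obtain $(s_i-H')P'x_i=P'Hw$. Therefore

$$x_i=P_{\mathcal L}Pl+Tw+o_P(1),\qquad T=I+(z_i-H')^{-1}P'H .$$

The matrix $T$ is bounded w.h.p. Both $F=0\oplus G$ and $F=0\oplus G^2$ preserve $\mathcal L$, so

$$x^\top Fx_i=x^\top QFTw+o_P(1).$$

The matrix $QFT$ depends only on $\mathcal S'$. The vector $w$ is a bounded combination of the vectors $w_0=(I-P_{\mathcal L})Pl_0$, where $l_0$ runs over the given basis of $\mathcal L$.

Take $l_0=(u,0)$; the other block is identical. If $r=m$, then $w_0=0$. Otherwise $w_0$ lies in the first block of $(\mathcal S'+\mathcal L)^\perp$, which has dimension $m-r$. Given $\mathcal S'$, its law is invariant under orthogonal maps of that space. Also $\mathbb E\|w_0\|^2\le\mathbb E\|(I-P)l_0\|^2=(m-r)/m$.

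Restrict to the event, determined by $\mathcal S'$, on which the bounds on $T$ and $\operatorname{rank}Q$ hold. On this event $\|QFT\|_F^2=O(\delta N)$. So $\|QFTw_0\|^2$ has expectation $O(\delta N/m)=O(\delta)$ there. Letting $\delta\to0$ finishes the proof. ■

#### 3) Variance within a Cluster

**Lemma 5.** *For each cluster there are $\theta\ge\ell_j$, a point $t$ in the closure of $\mathcal T$ in $[0,\infty]$, and $\kappa\in[0,g(t)]$, such that $z_j^2=\theta\alpha\beta$ and*

$$b^\top Gb\to\theta\beta(1-e),\qquad b^\top G^2b\to\theta^2\beta\big(g(t)-e\kappa\big). \tag{7}$$

*Proof:* The function $Z$ extends continuously to $\ell_j$, and $Z(\theta)\ge pq\,\theta$. So it has a minimizer on $[\ell_j,\infty)$. Choose a sequence of points $\theta>\ell_j$ converging to this minimizer, each with $Z'(\theta)\ge0$. For an interior minimizer take a constant sequence, and otherwise use the mean value theorem. Fix one point of the sequence.

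*Constraints.* If $\pi=\delta_0$, then $t=e=d=0$, and we set $\kappa=0$. Otherwise define

$$d\pi_\theta=\frac{\lambda\,d\pi}{t\,(\theta-\lambda)},\qquad\kappa=\int\frac\lambda\theta\,d\pi_\theta,\qquad J=\int\frac{d\pi_\theta}{1-\lambda/\theta}.$$

Here $\pi_\theta$ is a probability measure. Differentiation gives

$$\theta Z'(\theta)/Z(\theta)=1-(e+d)J . \tag{8}$$

Jensen's inequality gives $J\ge1/(1-\kappa)$. Hence $Z'\ge0$ implies $\kappa\le1-e-d=g(t)$.

The density of $\pi_\theta$ with respect to $\pi$ is increasing. Therefore $t(1-\kappa)=\int(\lambda/\theta)\,d\pi\le\kappa$. Together these bounds give

$$\frac t{1+t}\le\kappa\le g(t),$$

and in particular $t\in\mathcal T$.

*Moments.* We determine the moments of $b$ by perturbing the quadratic form, a device also used in [15]. By Lemma 4, we may replace $G$ by $G_j=X^{(j)\top}X^{(j)}$. Put $A=A_\theta$ and

$$F=0\oplus(\theta-G_j)\psi(G_j),\qquad \psi(\lambda)=1\ \text{ or }\ \psi(\lambda)=\lambda .$$

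The Schur complement of the first block of $A$ is $(\theta-G_j)/\omega_1$. So $0\preceq F\preceq\omega_1A$. The $\omega_i$ are bounded along our sequence, since $\omega_1^2=\theta\beta/\alpha$ and $\omega_2^2=\theta\alpha/\beta$.

For small $\delta$, the matrix $(A+\delta F)^{-1}$ therefore differs from $A^{-1}-\delta A^{-1}FA^{-1}$ by a matrix between $\pm O(\delta^2)A^{-1}$. It follows that $\Psi(A+\delta F)=\Psi(A)+\delta\dot\Psi+O(\delta^2)$, uniformly along the sequence, where

$$\dot\Psi=\frac{(1-p)\,\tau_1(A^{-1}FA^{-1})}{\tau_1(A^{-1})^2}+\frac{(1-q)\,\tau_2(A^{-1}FA^{-1})}{\tau_2(A^{-1})^2}.$$

By (6) and Lemma 4, $x^\top Ax=\Psi(A)+2(\sqrt{Z(\theta)}-z_j)+o_P(1)$. Applying Lemma 2 to $A\pm\delta F$, with $\delta>0$, gives

$$|x^\top Fx-\dot\Psi|\le\frac{2(\sqrt{Z(\theta)}-z_j)}{\delta}+O(\delta)+o_P(1). \tag{9}$$

By (3), the limits of $\tau_1(A^{-1}FA^{-1})$ and $\tau_2(A^{-1}FA^{-1})$ are

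- $\mu t$ and $\omega_1^2(1+\nu t)/\theta$, for $\psi(\lambda)=1$;
- $\mu t\,\theta\kappa$ and $\omega_1^2\nu t$, for $\psi(\lambda)=\lambda$.

So $\dot\Psi$ tends to $\theta\beta e+\theta(1-\beta)$ in the first case, and to $\theta^2\beta(e\kappa+d)$ in the second. The corresponding values of $x^\top Fx$ are $\theta-b^\top G_jb$ and $\theta\,b^\top G_jb-b^\top G_j^2b$.

In (9), first let $N\to\infty$. Then let $\theta$ tend to the minimizer, along a subsequence on which $t$ and $\kappa$ converge. Finally let $\delta\to0$. Solving for the two moments gives (7). ■

*Proof of Theorem 1:* Let $B$ have as columns the $b_j$ with $j\le k$ and $\ell_j>0$. The matrices $B^\top GB$ and $B^\top G^2B$ converge to diagonal matrices. Between clusters this is Lemma 4, and within a cluster it follows from Lemma 5 by polarization.

By (1) and (7), using the parameters of the cluster containing $j$,

$$\|\tilde u_j\|^2\to\frac{p(1-e)}\alpha=h(t)\in[p,1],$$

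$$\frac{\|X^\top\tilde u_j\|^2}{\|\tilde u_j\|^2}\to\theta\,\frac{g(t)-e\kappa}{1-e}\ \ge\ \theta g(t)\ \ge\ \rho\,\ell_j . \tag{10}$$

Part (a) follows from $\|\Pi X\|_F^2\ge\operatorname{tr}[(B^\top GB)^{-1}B^\top G^2B]$ and $\|X_k\|_F^2\to\sum_{j\le k}\ell_j\ge1$.

In part (b) all $\ell_j$ are positive, and only (5) remains. We have

$$\|X\|_F^2-\|X-\widetilde U\widetilde U^\top X\|_F^2=\operatorname{tr}\big[(2I-\widetilde U^\top\widetilde U)\,\widetilde U^\top K\widetilde U\big]. \tag{11}$$

In the limit, the $j$th diagonal term is at least $h(t)(2-h(t))g(t)\ell_j\ge\tilde\rho\,\ell_j$. ■

## VI. Lower Bound

The hard examples place $k$ leading components above a flat part of the spectrum. For $\kappa\in(0,1)$ and $w\in(0,1]$, take

$$\lambda_1=\dots=\lambda_k=1,\qquad\text{the next }\lfloor w(N-k)\rfloor\text{ values equal to }\kappa,\qquad\text{the rest zero}. \tag{12}$$

For this spectrum, $t(\theta)=w\kappa/(\theta-\kappa)$ and $J=\theta/(\theta-\kappa)=1+t/w$.

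**Theorem 2.** *In the model of Section III-B, for every $\epsilon>0$ there is a spectrum (12) for which the following hold.*

*(a) Let any randomized rule, which may know the spectrum, compute $M\in\mathbb R^{c\times k}$ from $W$. Fix an integer $L\ge0$. The projector $\Pi'$ onto the range of $K^LCM$ satisfies $\|\Pi'X\|_F^2\le(\rho+\epsilon)\|X_k\|_F^2$ w.h.p.*

*(b) If $p=1$, the same bound holds for every orthogonal projector of rank at most $k$ computed from $C$.*

*Moreover, spectra of the form (12) show that $\tilde\rho$ in (5) cannot be replaced by a larger constant.*

Let $t_0>0$ attain $\rho$ in (2). Choose $\kappa$ with $\rho<\kappa<\min(1,\rho+\epsilon)$, and put $w=t_0(1-\kappa)/\kappa$. Since $\kappa>t_0/(1+t_0)$, we have $w<1$. Also $t(1)=t_0$, so (8) gives

$$Z'(1)/Z(1)=1-\frac{1-\rho}{1-\kappa}<0 . \tag{13}$$

This strict inequality survives small changes in $w$ and $p$. Revealing extra rows can only help the rule. So if $p=1$ we take $r=m$, and if $p<1$ we may increase $p$ slightly. After such changes we may assume

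$$w\nu\ne q,\qquad p\phi\ne\min(w\nu,q),\qquad\text{and }\ p\phi\ne1\ \text{ if }p<1 . \tag{14}$$

**Lemma 6.** *Let $\Pi_s$ project onto the right singular space of $P_1XP_2$ with singular value $s$. For fixed $c_1>0$ and $i\le k$, we have $\max_{s\ge c_1}\|\Pi_sv_i\|\to0$.*

*Proof:* Put $y=(0,v_i)$. If $|s-s'|\le\eta$ and $s>0$, the spectral theorem gives

$$\|\Pi_sv_i\|^2\le4\eta\,|y^\top R(s'+\mathrm i\eta)y| .$$

By (3), $y^\top(\Omega-H)^{-1}y=1/(\omega_2-1/\omega_1)$.

Suppose the claim fails. Cover $[c_1,1]$ by a finite $\eta$-net, apply Lemma 1(i), and pass to limit points. We obtain a constant $\delta>0$ with the following property. For every $\eta>0$, there are $z\in[c_1,1]+\mathrm i\eta$ and $\omega_1,\omega_2$ in the open upper half-plane that satisfy (4) and

$$|\omega_2-1/\omega_1|\le\eta/\delta .$$

Now let $\eta\to0$ along a sequence on which $z$ converges.

Suppose $\omega_1\to\infty$ along a subsequence. Then $\omega_2\to0$. Also $p<1$, since $p=1$ forces $\omega_1=z$. Equation (4) gives $\mu t\to-p$ and $\nu t\to-1$. Hence $p\phi=1$, contrary to (14).

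So $\omega_1$ is bounded, and $\theta=\omega_1\omega_2\to1$. Then $\omega_1=z/\alpha$ and $\omega_2=z/\beta$ tend to positive reals from the upper half-plane. Thus $\operatorname{Im}\theta>0$ eventually. The function $Z$ is real analytic near $1$, so (13) implies $\operatorname{Im}Z(\theta)<0$. But $Z(\theta)=z^2$ has positive imaginary part, a contradiction. ■

*Proof of Theorem 2:* Return to the original coordinates. Put $\hat C=XS_C$, $\hat W=S_R\hat C$ and $\hat v_i=S_C^\top v_i$.

*Conditioning.* Consider an $n_1\times n_2$ corner of an $n\times n$ Haar matrix, with $|n_1-n_2|\ge\delta n$. W.h.p., it has full rank and its singular values are bounded below by a positive constant. To see this, take $n_1<n_2$ and write the first $n_1$ rows as $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, with $\Gamma$ Gaussian. Then use the fact that the singular values of an $n_1\times n'$ Gaussian matrix, $n_1\le n'\le n$, lie in $[\sqrt{n'}-\sqrt{n_1}-o(\sqrt n),\ \sqrt{n'}+\sqrt{n_1}+o(\sqrt n)]$ w.h.p. [17].

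Apply this first to the row space of $X$, and then to the uniformly oriented column space of $\hat C$. By (14), the nonzero singular values of both $\hat C$ and $\hat W$ are at least some $c_1>0$ w.h.p. Moreover, the space $\mathcal K=\ker\hat W\cap\operatorname{row}(\hat C)$ is either zero or has dimension at least a constant times $N$.

*Symmetry.* Let $\mathcal F$ be generated by $\hat W$, $\ker\hat C$ and the random bits of the rule. The model is invariant under orthogonal transformations of the sampled rows and of the sampled columns. So, given $\mathcal F$, it is invariant under those pairs of transformations that fix $\hat W$ and preserve $\ker\hat C$. On the column side, these pairs realize every orthogonal map of any one right singular space of $\hat W$ with nonzero singular value. They also realize every orthogonal map of $\mathcal K$.

These spaces decompose $\operatorname{row}(\hat C)$. Hence $\mathbb E[\hat v_i\hat v_i^\top\mid\mathcal F]$ is block diagonal on $\operatorname{row}(\hat C)$, and scalar on each block. The scalar on $\mathcal K$ is at most $1/\dim\mathcal K$. The other scalars are at most $\mathbb E[\max_{s>0}\|\Pi_sv_i\|^2\mid\mathcal F]$, which tends to zero by Lemma 6. Therefore

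$$\hat v_i^\top b\to0\quad\text{for every }\mathcal F\text{-measurable unit vector }b\in\operatorname{row}(\hat C)\text{ and every } i\le k. \tag{15}$$

*Part (a).* Project the columns of $M$ onto $\operatorname{row}(\hat C)$, which does not change $CM$. Apply (15) to an orthonormal basis of their span. For a unit vector $b$ in this span, $y=K^L\hat Cb$ satisfies

$$\|y\|\ge\kappa^Lc_1,\qquad u_i^\top y=\hat v_i^\top b=o_P(1),$$

uniformly in $b$. Every unit vector $y$ in the range of $\Pi'$ therefore has

$$\|X^\top y\|^2\le\kappa+\sum_{i\le k}(u_i^\top y)^2=\kappa+o_P(1).$$

Since $\|X_k\|_F^2=k$ and $\kappa<\rho+\epsilon$, part (a) follows.

*Part (b).* Here $r=m$, so $C$ is $\mathcal F$-measurable. Write each vector of an orthonormal basis of the output space as $\hat Cb+y'$, with $b\in\operatorname{row}(\hat C)$ and $y'\perp\operatorname{range}\hat C$. W.h.p. $\|b\|\le1/c_1$, so (15) controls the first term. Given $C$, the law of $u_i$ is invariant under orthogonal maps of $(\operatorname{range}\hat C)^\perp$. This space has dimension at least $(1-w)m-k$, so $u_i^\top y'\to0$. We conclude as in (a).

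*Sharpness of $\tilde\rho$.* Use the original $p$, and take any positive $t_0\in\mathcal T$. In (12), set $\kappa=g(t_0)$ and $w=t_0(1-\kappa)/\kappa\le1$. Then $t(1)=t_0$ and $Z'(1)=0$.

Because $1/w\ge\max(\mu,\nu)$, the quantity

$$(e+d)J=(1+t/w)\big(f_p(\mu t)+f_q(\nu t)\big)$$

is strictly increasing in $t$. Since $t(\theta)$ decreases, (8) gives $Z'>0$ on $(1,\infty)$. The parameters constructed in Lemma 5 are therefore $\theta=1$, $t=t_0$ and $\kappa=g(t_0)$.

The first inequality in (10) is now an equality, and (11) tends to $k\,h(t_0)(2-h(t_0))g(t_0)$. Taking the infimum over $t_0$ proves the claim. ■

## VII. Conclusions

For randomly oriented data with a fixed number of bits, we determined the exact asymptotic worst-case share of PCA variance retained by generalized Nyström sampling. It is at least the square root of the fraction of entries in the block. The subspace used in [1] is optimal in this worst-case sense among rules that choose $k$ combinations of the sampled columns from that block.

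The results concern projected variance, not retrieval accuracy after quantization. Code lengths proportional to the dimension, and deterministic conditions that could replace the Haar assumption, remain open.

## References

[1] J.-M. Yun, S. Kim, and S. Choi, "Hashing with generalized Nyström approximation," in *Proc. ICDM*, 2012.

[2] Y. Gong and S. Lazebnik, "Iterative quantization: A procrustean approach to learning binary codes," in *Proc. CVPR*, 2011.

[3] J. Wang, S. Kumar, and S.-F. Chang, "Sequential projection learning for hashing with compact codes," in *Proc. ICML*, 2010.

[4] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, vol. 51, 2004.

[5] P. Drineas, R. Kannan, and M. W. Mahoney, "Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix," *SIAM J. Comput.*, vol. 36, 2006.

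[6] R. Bhattacharjee, C. Musco, and D. Rutkowski, "Sublinear time eigenvector approximation via column sampling," arXiv:2608.00840, 2026.

[7] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

[8] F. Yang, S. Liu, E. Dobriban, and D. P. Woodruff, "How to reduce dimension with PCA and random projections?" arXiv:2005.00511, 2020.

[9] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[10] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, vol. 111, 2012.

[11] S. Belinschi, H. Bercovici, M. Capitaine, and M. Février, "Outliers in the spectrum of large deformed unitarily invariant models," *Ann. Probab.*, vol. 45, 2017.

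[12] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[13] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Comm. Math. Phys.*, vol. 214, 2000.

[14] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[15] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[16] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
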